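\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\im}{Im}

\title{Condensed pole interpolation without pole removal:\\ a Nyquist law for the Laplacian on convex domains and ducts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condensed pole interpolation reduces the fixed exterior part of a family of symmetric eigenvalue problems in two steps. All exterior eigenmodes up to and beyond the spectral interval $(0,\Lambda]$ are computed, and the remaining resolvent is sampled at some points. We ask how many points it takes to replace the first step when the exterior is governed by the Laplace operator. Let the exterior be a convex domain surrounded by the interface, or a straight duct with Dirichlet walls, and let $r$ be its largest distance to the interface. For fixed $\alpha\in(0,1)$, an explicit set of $(1+\alpha)r\sqrt\Lambda/\pi+O(\log(1/\varepsilon))$ points gives all eigenvalues in the interval to relative error $\varepsilon$, whatever interior is attached. For large $\Lambda$, no set of $(1-\alpha)r\sqrt\Lambda/\pi$ real points brings the worst-case error below a positive constant. For Lipschitz exteriors cut from a $C^1$, convex, or Lipschitz polyhedral Dirichlet domain, the number of points needed is still of order $\sqrt\Lambda$, and convergence is superexponential. The results concern the undiscretised problem in exact arithmetic. The upper bounds carry over to sufficiently fine conforming finite element meshes.
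\end{abstract}

\section{Introduction}

Resonances are often needed for many variants of a system in which only one component changes. An example is a cavity of adjustable shape (\emph{the interior}) attached to a fixed waveguide (\emph{the exterior}). After discretisation, each variant gives a symmetric, positive definite problem
\begin{equation}\label{eq:block}
\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}x_1\\x_2\end{bmatrix}
=\lambda
\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}
\begin{bmatrix}x_1\\x_2\end{bmatrix}
\end{equation}
with the same $A_{22}$ and $M_{22}$, and the eigenvalues in $(0,\Lambda]$ are sought.

The condensed pole interpolation (CPI) method of Hannukainen, Malinen, and Ojalammi~\cite{CPI} restricts $x_2$ to a subspace that is computed once for the whole family. The subspace contains all eigenvectors of $(A_{22},M_{22})$ with eigenvalue below $\gamma\Lambda$, where $\gamma>1$. This removes the nearby poles of $(A_{22}-\xi M_{22})^{-1}$, and the remainder is sampled at $N$ Chebyshev points. The error estimate in~\cite{CPI} decays like $(4(\gamma-1))^{-2N}$ for $\gamma>5/4$, with constants that depend on the interior and on spectral gaps. For the Laplacian in $\R^d$, pole removal takes of the order of $\Lambda^{d/2}$ exterior eigenvectors.

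This article asks whether the poles have to be removed at all, and how many interpolation points are needed if they are left in place. For general matrices no number suffices. An exterior eigenvector annihilated by $A_{12}$ and $M_{12}$ gives an eigenvector of \eqref{eq:block}, and it is orthogonal to every sample. For the Laplacian the answer is geometric. Our main result, Theorem~\ref{th:main}, states that the optimal number of points is
\begin{equation}\label{eq:law}
N\sim\frac{r\sqrt\Lambda}{\pi},\qquad r=\text{largest distance from the interface},
\end{equation}
if the exterior is a convex domain surrounded by the interface, or a straight duct with Dirichlet walls. Here $\Lambda\to\infty$, and the tolerance $\varepsilon$ tends to zero with $\log(1/\varepsilon)=o(\sqrt\Lambda)$. Thus two points are needed per wavelength of depth, regardless of the dimension, volume, and aspect ratio of the exterior. For a non-convex exterior surrounded by the interface, the factor $1/\pi$ rises to at most $1/2$. The order $\sqrt\Lambda$ persists for a wide class of exteriors with Dirichlet walls and an arbitrarily small interface. All upper bounds are independent of the interior and of spectral gaps. They compare eigenvalues of equal index, so no eigenvalue is missed.

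Exterior eigenvectors are also the basis of component mode synthesis~\cite{CB,Bourquin}, of multilevel substructuring~\cite{AMLS,EV}, and of their higher order refinements~\cite{Kalantzis,KB}. The distributed variant of CPI for the Laplacian~\cite{PUCPI} removes the poles as well. Craig and Hale~\cite{CH} proposed to use block Krylov vectors in place of component modes. We know of no earlier estimate of the number of blocks that such a method needs as $\Lambda$ grows. Our estimate for general exteriors combines the classical block Lanczos argument~\cite{Saad} with the Lebeau--Robbiano spectral inequality~\cite{LR,AEWZ}.

The law \eqref{eq:law} has two close relatives. On an interval, sampling at equispaced frequencies is Fourier extension, whose resolution can approach two degrees of freedom per wavelength~\cite{AH}. In higher dimensions, the functions missed by the method in a surrounded exterior have Fourier transforms that vanish on concentric spheres. For symmetric convex planar domains, the critical rate for stable sampling on concentric circles is set by the diameter~\cite{JNR}. The rate \eqref{eq:law} is set by the inradius, which may be arbitrarily smaller. It comes from a weighted inequality on convex sets, Lemma~\ref{lem:weight}.

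Section~\ref{sec:back} contains the setting, and Section~\ref{sec:method} describes the method. Upper bounds are proved in Section~\ref{sec:upper}, and the lower bound and the main result in Section~\ref{sec:opt}. Finite elements are treated in Section~\ref{sec:fem}.

\section{Background}\label{sec:back}

\subsection{Families of coupled systems}

The exterior is a bounded Lipschitz domain $\Omega_2\subset\R^d$, $d\ge2$, with a nonempty, relatively open interface $\Gamma\subset\partial\Omega_2$. It is called \emph{enclosed} if $\Gamma=\partial\Omega_2$. Let
\[
\X:=\{u\in H^1(\Omega_2): u=0\text{ on }\partial\Omega_2\setminus\Gamma\},\qquad \X_0:=H^1_0(\Omega_2),
\]
and write $a_2(u,v):=\int_{\Omega_2}\nabla u\cdot\nabla v$ and $m_2(u,v):=\int_{\Omega_2}uv$.

A \emph{version} of the full system consists of a real Hilbert space $\V\supset\X_0$ with inner product $a$, a symmetric positive definite form $m$ on $\V$, and a linear surjection $\V\ni u\mapsto u_2\in\X$ that is the identity on $\X_0$. We require that
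\begin{equation}\label{eq:version}
a(u,v)=a_2(u_2,v),\quad m(u,v)=m_2(u_2,v)\qquad\text{for }u\in\V,\ v\in\X_0,
\end{equation}
and that the operator $L^{-1}$ defined by $a(L^{-1}u,v)=m(u,v)$ is compact. Typically $u_2=u|_{\Omega_2}$, and the geometry and coefficients outside $\Omega_2$ are arbitrary. Every exterior has the \emph{Robin version} $\V=\X$, $a(u,v)=a_2(u,v)+\int_\Gamma uv$, $m=m_2$.

Orthogonality always refers to $a$. The eigenvalues of $L$ are $\lambda_1\le\lambda_2\le\dots$, and $P_l$ is its spectral projection for $(0,l]$.

\subsection{Estimates for the relative eigenvalue error}

Let $\Pi$ be the orthogonal projection onto a closed subspace $V\subset\V$. The Ritz values $\tilde\lambda_j\ge\lambda_j$ are the reciprocals of the eigenvalues of $\Pi L^{-1}\Pi$. Define
\[
\err(V):=\max_{\lambda_j\le\Lambda}\bigl(1-\lambda_j/\tilde\lambda_j\bigr)\in[0,1],
\]
with $\err(V)=0$ if $\lambda_1>\Lambda$. The first estimate is known; see~\cite{KO}.

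\begin{lemma}\label{lem:up}
If $\|P_\Lambda f\|_a\le\delta\|f\|_a$ for all $f\in V^\perp$, then $\err(V)\le\delta^2$.
\end{lemma}
\begin{proof}
Assume $\delta<1$ and $\lambda_j\le\Lambda$, and let $P$ project onto the first $j$ eigenvectors. Then $\|(I-\Pi)P\|=\|P(I-\Pi)\|\le\delta$, so $P\Pi P\ge(1-\delta^2)P$. The operators $P\Pi P$ and $\Pi P\Pi$ have the same nonzero eigenvalues, and $\Pi L^{-1}\Pi\ge\lambda_j^{-1}\Pi P\Pi$. Hence $\tilde\lambda_j^{-1}\ge(1-\delta^2)\lambda_j^{-1}$.
\end{proof}

In the other direction, many functions of low frequency in $V^\perp$ force a large error.

\begin{lemma}\label{lem:low}
Let $J\ge1$ be an integer and $0<\tau<1$. Assume that $\|f\|_a^2\le(1-\tau)\Lambda\,m(f,f)$ on a subspace $F\subset V^\perp$ with $\dim F\ge2J$. Then
\[
\err(V)\sum_{j\in\mathcal I}\lambda_j^{-1}\ge\frac{\tau J}{\Lambda}
\qquad\text{where}\quad\mathcal I:=\{j>J:\lambda_j\le\Lambda\}.
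\]
\end{lemma}
\begin{proof}
Let $H$ be the orthogonal complement of the first $J$ eigenvectors, and consider $B:=(L^{-1}-\Lambda^{-1})P_\Lambda$ on $H$. Then $B\ge0$ and $B\ge L^{-1}-\Lambda^{-1}$. Since $V\cap H$ has codimension at most $J$ in $V$, its $i$th Ritz value is at most $\tilde\lambda_{i+J}$. Take its normalised Ritz vectors with Ritz value at most $\Lambda$, together with $J$ orthonormal vectors $f\in F\cap H$. This is an orthonormal system in $H$, and each $f$ satisfies $a(Bf,f)\ge m(f,f)-\Lambda^{-1}\ge\tau/\Lambda$. Therefore
\[
\sum_{j\in\mathcal I}(\lambda_j^{-1}-\Lambda^{-1})=\operatorname{tr}B\ge\sum_{j\in\mathcal I}(\tilde\lambda_j^{-1}-\Lambda^{-1})+\frac{\tau J}{\Lambda}.
\]
The claim follows from $\lambda_j^{-1}-\tilde\lambda_j^{-1}\le\err(V)\lambda_j^{-1}$.
\end{proof}

\section{Interpolation without pole removal}\label{sec:method}

\subsection{The method subspace}

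For a finite set $\Xi\subset\R$ of interpolation points, define
\[
\Sol(\xi):=\{u\in\V: a(u,v)=\xi\,m(u,v)\text{ for all }v\in\X_0\},\qquad
V_\Xi:=\overline{\textstyle\sum_{\xi\in\Xi}\Sol(\xi)}.
\]
By \eqref{eq:version}, $u\in\Sol(\xi)$ means that $-\Delta u_2=\xi u_2$ in $\Omega_2$. Hence the interior is not constrained, and the exterior samples are the same for all versions. In the notation of \eqref{eq:block}, with the interface nodes counted in $x_1$, the condition reads
\begin{equation}\label{eq:sample}
(A_{22}-\xi M_{22})x_2=(\xi M_{21}-A_{21})x_1.
\end{equation}
The precomputation thus consists of solving \eqref{eq:sample} for each $\xi\in\Xi$ and each interface node. If no $\xi\in\Xi$ is an exterior eigenvalue, then $V_\Xi$ is contained in the CPI subspace built from the same points, with or without the spectral projection. Upper bounds for the error therefore apply to that subspace, too.

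\subsection{Error estimate based on a comparison polynomial}

Let $\Xi=\{\xi_0,\dots,\xi_n\}$ consist of distinct points with $\xi_0=0$, and let $q$ be a real polynomial of degree $n$ with zeros $\xi_1,\dots,\xi_n$. A \emph{chain} is a sequence $g=(g_0,\dots,g_n)$ in $\X_0$ such that
\begin{equation}\label{eq:chain}
a_2(g_k,v)=m_2(g_{k+1},v)\qquad\text{for all }v\in\X,\ 0\le k<n.
\end{equation}
In other words, $g_{k+1}=-\Delta g_k$, and $g_k$ has zero Cauchy data on $\Gamma$. By \eqref{eq:version} and surjectivity, \eqref{eq:chain} is equivalent to $g_k=L^{-1}g_{k+1}$ in any version. For a complex polynomial $p(\lambda)=\sum_{k\le n}p_k\lambda^k$ we write $p(L)g:=p(L)g_0=\sum_kp_kg_k$. The norm $\|p(L)g\|_a$ does not depend on the version.

\begin{lemma}\label{lem:chain}
For every $f\in V_\Xi^\perp$ there is a chain $g$ such that $f=q(L)g$.
\end{lemma}
\begin{proof}
We may assume that $q$ is monic. The space $\Sol(\xi)$ is the orthogonal complement of $(I-\xi L^{-1})\X_0$, which is closed since $I-\xi L^{-1}$ is a Fredholm operator. Hence there are $y_j\in\X_0$ with $\xi_jL^{-1}y_j=y_j-f$, and $y_0=f$. Set
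\[
g_k:=\sum_{j=0}^n\beta_j\xi_j^ky_j\qquad\text{where}\quad\beta_j:=\prod_{i\ne j}(\xi_j-\xi_i)^{-1}.
\]
For $k<n$ we have $\sum_j\beta_j\xi_j^k=0$, and so $L^{-1}g_{k+1}=\sum_j\beta_j\xi_j^k(y_j-f)=g_k$. Finally, $q(L)g=\sum_j\beta_jq(\xi_j)y_j=\beta_0q(0)f=f$.
\end{proof}

\begin{proposition}\label{prop:comp}
Let $p$ be a complex polynomial of degree at most $n$ with $|p|\ge|q|$ on $[0,\Lambda]$. Assume that
\begin{equation}\label{eq:comp}
\|p(L)g\|_a\le\delta\,\|q(L)g\|_a\qquad\text{for all chains }g.
\end{equation}
Then $\err(V_\Xi)\le\delta^2$ in every version.
\end{proposition}
\noindent Observe that neither the interior nor the exterior eigenvalues appear in the assumptions.
\begin{proof}
Write $f\in V_\Xi^\perp$ as $q(L)g$. The spectral theorem gives $\|P_\Lambda f\|_a\le\|p(L)g\|_a\le\delta\|f\|_a$, and Lemma~\ref{lem:up} applies.
\end{proof}

\section{Bounds for the relative eigenvalue error}\label{sec:upper}

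Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $\Xi_k$ be the set of zeros of $T_k(2\lambda/\Lambda-1)$. These are the points used in~\cite{CPI}. For $x,\vartheta\ge1$ and $0\le b\le k$, we have the elementary inequalities
\begin{equation}\label{eq:cheb}
x^bT_{k-b}(x)\le T_k(x)\le(2x)^bT_{k-b}(x),\qquad T_k(\vartheta x)\ge\vartheta^kT_k(x).
\end{equation}

\subsection{Chebyshev points}

We use the following result~\cite[Th.~3]{AEWZ}. Let $\Omega$ be a bounded Lipschitz domain that is locally star-shaped. This class includes $C^1$ domains, convex domains, and Lipschitz polyhedra. For any nonempty open $\Omega_1\subset\Omega$ there is $C_0$ such that
\begin{equation}\label{eq:LR}
\|u\|_{L^2(\Omega)}\le C_0e^{C_0\sqrt l}\,\|u\|_{L^2(\Omega_1)}
\end{equation}
whenever $u$ is a linear combination of Dirichlet eigenfunctions of $\Omega$ with eigenvalues at most $l$.

\begin{theorem}\label{th:general}
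Assume that there is a bounded, Lipschitz, locally star-shaped domain $\Omega\supset\Omega_2$ with $\partial\Omega_2\setminus\Gamma\subset\partial\Omega$ and $\Omega_1:=\Omega\setminus\overline{\Omega}_2\ne\emptyset$. Then there is $C=C(\Omega,\Omega_2)$ such that for all $\Lambda>0$ and $n\ge1$, the set $\Xi=\{0\}\cup\Xi_n$ gives
\[
\err(V_\Xi)\le C\bigl(C\sqrt\Lambda/n\bigr)^{4n}\qquad\text{in every version}.
\]
\end{theorem}
\noindent Thus the existence of one regular interior suffices for the whole family. The rectangle example of~\cite{CPI} is covered.
\begin{proof}
Take $q(\lambda)=T_n(2\lambda/\Lambda-1)$, $p=1$, and $\sqrt l=2n/C_0$. If $l<\Lambda$, the claim follows from $\err\le1$. Otherwise $q\ge(l/\Lambda)^n$ on $[l,\infty)$ by \eqref{eq:cheb}.

Functions in $H^1_0(\Omega)$ restrict to elements of $\X$. Hence \eqref{eq:comp} can be checked with $L$ equal to the Dirichlet Laplacian of $\Omega$. For a chain $g$, write $g_0=u+v$ with $u=P_lg_0$. Since $u=-v$ on $\Omega_1$, \eqref{eq:LR} yields
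\[
\|u\|_a\le\sqrt l\,\|u\|_{L^2(\Omega)}\le C_0e^{2n}\sqrt l\,\|v\|_{L^2(\Omega)}\le C_0e^{2n}\|v\|_a.
\]
Moreover, $\|v\|_a\le(\Lambda/l)^n\|q(L)g\|_a$. So \eqref{eq:comp} holds with $\delta=(1+C_0)(eC_0\sqrt\Lambda/(2n))^{2n}$.
\end{proof}

If the exterior is enclosed, the zero extensions of a chain satisfy $g_{k+1}=-\Delta g_k$ on all of $\R^d$. Then $G_i:=\partial_ig_0\in H^{2n}(\R^d)$ is supported in $\overline\Omega_2$. With the unitary Fourier transform with kernel $e^{-ix\cdot\zeta}$,
\begin{equation}\label{eq:fourier}
\|p(L)g\|_a^2=\sum_{i=1}^d\int_{\R^d}\bigl|p(|\zeta|^2)\hat G_i(\zeta)\bigr|^2d\zeta.
\end{equation}
This leads to an explicit number of points.

\begin{theorem}\label{th:enclosed}
Let the exterior be enclosed with inradius $r$, and let $\alpha>0$. There are $C,c>0$, depending only on $\Omega_2$ and $\alpha$, such that $\Xi=\{0\}\cup\Xi_n$ with $n\ge(1+\alpha)r\sqrt\Lambda/2$ gives $\err(V_\Xi)\le Ce^{-cn}$ in every version.
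\end{theorem}
\begin{proof}
We may assume that $n$ is large. Take $p=1$ and $q(s^2)=T_{2n}(s/\sqrt\Lambda)$. Let $\omega:=2n/((1+\alpha/2)r)$, so that $\omega\ge\vartheta\sqrt\Lambda$ with $\vartheta:=(1+\alpha)/(1+\alpha/2)>1$. Any $x\in\Omega_2$ has the form $x_0+te$ with $x_0\in\partial\Omega_2$, $|e|=1$, and $0\le t\le r$. Since $t\omega\le2n/(1+\alpha/2)$, Bernstein's estimate on a thin ellipse~\cite[Th.~8.2]{ATAP} gives a polynomial $P$ of degree $2n-d$ with $|\exp(it\omega y)-P(y)|\le Ce^{-cn}\le1$ on $[-1,1]$.

Let $D(\zeta):=\exp(it\,e\cdot\zeta)-P(e\cdot\zeta/\omega)$. Then $|D|\le Ce^{-cn}$ for $|\zeta|\le\omega$. For $s=|\zeta|\ge\omega$, the extremal growth of Chebyshev polynomials and \eqref{eq:cheb} give
\[
|D(\zeta)|\le3T_{2n-d}(s/\omega)\le3(\omega/s)^d\vartheta^{-2n}q(s^2).
\]
Each $G=G_i$ is of class $C^{2n-d}$, and its derivatives up to this order vanish at $x_0$. Hence $G(x)=(2\pi)^{-d/2}\int D(\zeta)\exp(ix_0\cdot\zeta)\hat G(\zeta)\,d\zeta$. By the Cauchy--Schwarz inequality,
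\[
|G(x)|\le C\omega^{d/2}e^{-cn}\bigl(\|G\|_{L^2}+\|q(-\Delta)G\|_{L^2}\bigr).
\]
Taking the $L^2(\Omega_2)$ norm and absorbing the first term on the right proves \eqref{eq:comp} with $\delta$ exponentially small in $n$.
\end{proof}

\subsection{A weighted inequality on convex sets}

Two lemmas are needed to lower the constant $1/2$ to $1/\pi$. Let $Z$ be a finite subset of the open upper half-plane that is invariant under $z\mapsto-\bar z$. For $s\ge0$, define
\[
w(s):=\prod_{z\in Z}|s-z|^2,\qquad
\Phi(s):=\sum_{z\in Z}\frac{\im z}{|s-z|^2},\qquad
\Phi_*(s):=\min_{[0,s]}\Phi.
\]
Given $\eta\ge0$, let $y=y(z)$ be the square root of $z^2-\eta^2$ in the upper half-plane. These numbers are invariant under $y\mapsto-\bar y$. Hence $E_\eta(\kappa):=\prod_{z\in Z}(\kappa-\bar y)$ satisfies, for $\kappa\in\R$ and $s^2=\kappa^2+\eta^2$,
\begin{equation}\label{eq:E}
|E_\eta(\kappa)|^2=\prod_{z\in Z}(\kappa^2-y^2)=\prod_{z\in Z}(s^2-z^2)=w(s).
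\end{equation}

\begin{lemma}\label{lem:phase}
For real $\kappa\ne0$ and $s=(\kappa^2+\eta^2)^{1/2}$, we have $-\im\bigl(E_\eta'(\kappa)/E_\eta(\kappa)\bigr)\ge\Phi_*(s)$.
\end{lemma}
\begin{proof}
By the symmetry of the zeros,
\[
-\im\frac{E_\eta'(\kappa)}{E_\eta(\kappa)}
=\sum_{z\in Z}\frac{\im y}{|\kappa-y|^2}
=\frac12\sum_{z\in Z}\im\Bigl(\frac1{\kappa-y}-\frac1{\kappa+y}\Bigr)
=\sum_{z\in Z}\im\frac{y}{s^2-z^2}.
\]
In particular, $\Phi(t)=\sum_z\im\bigl(z/(t^2-z^2)\bigr)$. The elementary integral
\[
\frac2\pi\int_0^\eta\frac{\sqrt{\eta^2-t^2}}{\beta-t^2}\,dt=1-\sqrt{1-\eta^2/\beta},\qquad\beta\in\mathbb C\setminus[0,\eta^2],
\]
equals $1-|\kappa|/s$ for $\beta=s^2$, and $1-y/z$ for $\beta=z^2$. By the first of these values,
\[
d\mu(t):=\frac{|\kappa|}{s}\,\delta_s(dt)+\frac2\pi\frac{\sqrt{\eta^2-t^2}}{s^2-t^2}\,\mathbf 1_{(0,\eta)}(t)\,dt
\]
is a probability measure on $[0,s]$. Partial fractions give
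\[
\int\frac{z}{t^2-z^2}\,d\mu(t)=\frac{z}{s^2-z^2}\Bigl[\frac{|\kappa|}s+\Bigl(1-\frac{|\kappa|}s\Bigr)-\Bigl(1-\frac yz\Bigr)\Bigr]=\frac{y}{s^2-z^2}.
\]
Therefore $-\im(E_\eta'/E_\eta)=\int\Phi\,d\mu\ge\Phi_*(s)$.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $K\subset\R^{d'}$, $d'\ge1$, be a compact convex set of inradius $r>0$, and let $G\in H^{\#Z}(\R^{d'})$ be supported in $K$. For $\nu\ge0$, write $s=(|\zeta|^2+\nu)^{1/2}$. Then
\[
\int\Phi_*(s)\,w(s)|\hat G(\zeta)|^2\,d\zeta\le r\int w(s)|\hat G(\zeta)|^2\,d\zeta.
\]
\end{lemma}
\noindent The proof uses the classical fact that the centre of energy of a signal equals its mean group delay~\cite[Ch.~1]{Cohen}. We apply it in several directions with filters of equal modulus.
\begin{proof}
Place the origin at the centre of a largest ball in $K$. The origin lies in the convex hull of the points where this ball touches $\partial K$, since otherwise the ball could be moved and enlarged. Hence there are unit vectors $e_i$ and weights $c_i\ge0$ with
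\[
\sum_ic_i=1,\qquad\sum_ic_ie_i=0,\qquad x\cdot e_i\le r\quad\text{for }x\in K.
\]
Fix $e=e_i$, write $\zeta=\kappa e+\zeta'$ with $\zeta'\perp e$, and let $\eta^2=|\zeta'|^2+\nu$. Multiplication by a polynomial in $\kappa$ is a differential operator, and it does not enlarge supports. So for almost every $\zeta'$, the function $U(\kappa):=E_\eta(\kappa)\hat G(\kappa e+\zeta')$ is the Fourier transform of some $u\in L^2(\R)$ with compact support in $(-\infty,r]$. By Plancherel's theorem,
\[
r\int|U|^2d\kappa\ge\int t|u(t)|^2dt=-\int\im(\overline U\,U')\,d\kappa.
\]
By \eqref{eq:E}, $|U|^2=w|\hat G|^2$ and $\overline UU'=w|\hat G|^2E_\eta'/E_\eta+w\,\overline{\hat G}\,e\cdot\nabla\hat G$. Using Lemma~\ref{lem:phase} and integrating over $\zeta'$, we obtain
\[
r\int w|\hat G|^2d\zeta\ge\int\Phi_*w|\hat G|^2d\zeta-e_i\cdot\int w\im\bigl(\overline{\hat G}\,\nabla\hat G\bigr)d\zeta.
\]
The last integral converges since $G$ and $x_jG$ belong to $H^{\#Z}$, and it does not depend on $i$. It cancels when we multiply by $c_i$ and sum over $i$.
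\end{proof}

\subsection{Equispaced frequencies}

We consider two classes of exteriors:
\begin{itemize}
\item[(C)] $\Omega_2$ is convex and enclosed, and its inradius is $r$;
\item[(D)] $\Omega_2=(0,r)\times\Sigma$ is a duct with $\Gamma=\{r\}\times\Sigma$, where $\Sigma\subset\R^{d-1}$ is a bounded Lipschitz domain.
\end{itemize}
In case (D), let $(\nu_i,\phi_i)$ be the $L^2$-orthonormal Dirichlet eigenpairs of $\Sigma$. Expand a chain as $g_k=\sum_ig_{k,i}(t)\phi_i$, and extend $g_{k,i}$ to an odd function on $\R$ that vanishes for $|t|>r$. Testing \eqref{eq:chain} with $v(t)\phi_i$, where $v(0)=0$, shows that $g_{k+1,i}=-g_{k,i}''+\nu_ig_{k,i}$ on $\R$. Hence
\[
\|p(L)g\|_a^2=\sum_i\int_\R(\zeta^2+\nu_i)\bigl|p(\zeta^2+\nu_i)\hat g_{0,i}(\zeta)\bigr|^2d\zeta.
\]
Compare this with \eqref{eq:fourier}. In both cases $\|p(L)g\|_a^2$ is a sum of terms
\begin{equation}\label{eq:terms}
\int|p(s^2)\hat G(\zeta)|^2d\zeta,\qquad s^2=|\zeta|^2+\nu,
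\end{equation}
where $\nu\ge0$ and $G\in H^{2n}$ do not depend on $p$, and $G$ is supported in a compact convex set of inradius $r$.

\begin{theorem}\label{th:nyquist}
Let the exterior be of class \textup{(C)} or \textup{(D)}. Let $0<\theta<1$, $\gamma>1$, $R\ge r/\theta$, and $n_0:=\lceil R\sqrt{\gamma\Lambda}/\pi\rceil$. Define
\[
\Xi:=\{0\}\cup\bigl\{\bigl((j-\tfrac12)\pi/R\bigr)^2:1\le j\le n_0\bigr\}\cup\Xi_k,
\]
and assume that these points are distinct. Then
\[
\err(V_\Xi)\le C\,T_k(2\gamma-1)^{-2}\qquad\text{in every version},
\]
where $C$ depends only on $\theta$ and $\gamma$.
\end{theorem}
\noindent Distinctness excludes only a discrete set of values of $R$. The $n_0$ equispaced frequencies take over the role of all exterior eigenvectors below $\gamma\Lambda$. The constant does not depend on $\Lambda$, on $d$, or on the distance from $\Xi$ to the exterior spectrum.
\begin{proof}
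By scaling we may take $R=\pi$. Then $r\le\theta\pi$ and $n_0^2\ge\gamma\Lambda$, and the equispaced points are $\xi_j=(j-\frac12)^2$. Choose $\sigma>0$ and an integer $b\ge1$, depending only on $\theta$, such that
\[
\pi\tanh(\pi\sigma)-2\sigma/b\ge\pi\sqrt\theta.
\]
For $k\le b$ the claim follows from $\err\le1$, so let $k>b$. Put $z_j:=j-\frac12+i\sigma$ and
\[
q(\lambda):=T_k(2\lambda/\Lambda-1)\prod_{j=1}^{n_0}(\lambda-\xi_j),\qquad
p(\lambda):=\frac{1}{((\gamma-1)\Lambda)^{b}}\prod_{j=1}^{n_0+b}(\lambda-z_j^2).
\]
For real $s$ we have $|s^2-z_j^2|=|s-z_j||s+z_j|\ge|s^2-(j-\frac12)^2|$. If $j>n_0$ and $s^2\le\Lambda$, this is at least $(\gamma-1)\Lambda$. Hence $|p|\ge|q|$ on $[0,\Lambda]$, and it remains to prove \eqref{eq:comp}.

Let $Z:=\{z_j:-n_0-b<j\le n_0+b\}$. Since $z_{1-j}=-\bar z_j$, this set has the required symmetry, and $|p(s^2)|^2$ is a constant multiple of $w(s)$. The sum over the full lattice is
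\[
\sum_{j\in\mathbb Z}\frac{\sigma}{|s-z_j|^2}=\frac{\pi\sinh2\pi\sigma}{\cosh2\pi\sigma+\cos2\pi s}\ge\pi\tanh\pi\sigma.
\]
For $0\le s\le n_0$, the terms with $z_j\notin Z$ add up to at most $2\sigma\sum_{i\ge0}(b+i+\frac12)^{-2}\le2\sigma/b$. Thus $\Phi_*\ge\pi\sqrt\theta$ on $[0,n_0]$. By Lemma~\ref{lem:weight}, the region $s\le n_0$ carries at most the fraction $\sqrt\theta$ of each integral \eqref{eq:terms}. That is,
\begin{equation}\label{eq:outside}
(1-\sqrt\theta)\int|p(s^2)\hat G|^2d\zeta\le\int_{s>n_0}|p(s^2)\hat G|^2d\zeta.
\end{equation}

We now compare $p$ and $q$ for $s>n_0$. The first $n_0$ factors satisfy
\[
\prod_{j=1}^{n_0}\frac{|s^2-z_j^2|^2}{(s^2-\xi_j)^2}
=\prod_{j=1-n_0}^{n_0}\Bigl(1+\frac{\sigma^2}{(s-j+\frac12)^2}\Bigr)
\le\prod_{i\ge1}\Bigl(1+\frac{\sigma^2}{(i-\frac12)^2}\Bigr)=\cosh\pi\sigma.
\]
Since $s>n_0\ge1$, each of the other $b$ factors satisfies $|s^2-z_j^2|\le C_1s^2$ with $C_1:=1+(1+b+\sigma)^2$. By \eqref{eq:cheb},
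\[
T_k(2s^2/\Lambda-1)\ge(s^2/\Lambda)^b\,T_{k-b}(2\gamma-1)\ge\Bigl(\frac{s^2}{4\gamma\Lambda}\Bigr)^bT_k(2\gamma-1).
\]
Together these give
\[
|p(s^2)|\le\sqrt{\cosh\pi\sigma}\,\Bigl(\frac{4\gamma C_1}{\gamma-1}\Bigr)^b\frac{|q(s^2)|}{T_k(2\gamma-1)}\qquad\text{for }s>n_0.
\]
Insert this in \eqref{eq:outside} and sum over the terms \eqref{eq:terms}. We obtain \eqref{eq:comp} with $\delta^2=C\,T_k(2\gamma-1)^{-2}$, and Proposition~\ref{prop:comp} gives the claim.
\end{proof}

\section{Optimal number of interpolation points}\label{sec:opt}

Each interpolation point costs one factorisation of a shifted exterior matrix. We show next that the number of points in Theorem~\ref{th:nyquist} cannot be reduced to leading order, even by adapting the points to a single version.

\begin{theorem}\label{th:lower}
Assume that $\Omega_2$ contains a ball of radius $r$ or is of class \textup{(D)}. Fix $\alpha\in(0,1)$ and a version satisfying $\lambda_j\ge c_0j^{2/d}$ for some $c_0>0$ and all $j$. There are $\varepsilon_0,c_1,\Lambda_0>0$ such that
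\[
\err(V_\Xi)\ge\varepsilon_0\qquad\text{whenever }\Lambda\ge\Lambda_0\text{ and }\#\Xi\le(1-\alpha)r\sqrt\Lambda/\pi.
\]
This remains true if at most $c_1\Lambda^{d/2}$ arbitrary vectors are added to $V_\Xi$.
\end{theorem}
\noindent By the Weyl law, the assumption on $\lambda_j$ holds for the Robin version. The last statement shows that removing a small fraction of the poles does not move the threshold.
\begin{proof}
Let $\tau:=\alpha/4$ and $N_1:=\lfloor(1-2\tau)r\sqrt\Lambda/\pi\rfloor$. Consider first the ball, with radial coordinate $\rho$. Let $Y$ run through an orthonormal basis of real spherical harmonics of degrees $\ell$ with $\ell+d/2\le\tau^2r\sqrt\Lambda$. Let $F_Y\subset\X_0$ consist of the functions $f=\rho^{(1-d)/2}y(\rho)Y$, where
\[
y\in\operatorname{span}\Bigl\{\sin\frac{k\pi(\rho-\tau r)}{(1-\tau)r}:1\le k\le N_1\Bigr\}\quad\text{on }(\tau r,r)
\]
and $y=0$ elsewhere. These spaces are mutually orthogonal in both $a$ and $m$. We have $m(f,f)=\int y^2d\rho$, and $1-2\tau\le(1-\tau)^2$ gives
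\begin{align*}
\|f\|_a^2&=\int_{\tau r}^r\Bigl(y'^2+\frac{(\ell+d/2-1)^2-1/4}{\rho^2}\,y^2\Bigr)d\rho\\
&\le\bigl((1-\tau)^2+\tau^2\bigr)\Lambda\,m(f,f)\le(1-\tau)\Lambda\,m(f,f).
\end{align*}
For $u\in\Sol(\xi)$ we have $a(u,f)=\xi\,m_2(u_2,f)$. The $Y$-component of $u_2$ is a multiple of the regular solution of the radial Helmholtz equation. Hence each $\xi\in\Xi$ imposes at most one linear condition on $F_Y$, and
\[
\dim(F_Y\cap V_\Xi^\perp)\ge N_1-\#\Xi\ge\alpha r\sqrt\Lambda/(2\pi)-1.
\]
For a duct, use instead the spaces $\operatorname{span}\{\sin(k\pi t/r)\phi_i:1\le k\le N_1\}$ with $\nu_i\le\tau^2\Lambda$. They satisfy the same two estimates, because the $\phi_i$-component of $u_2$ solves a second order equation and vanishes at $t=0$.

In either case the number of these spaces is at least a constant times $\Lambda^{(d-1)/2}$. So for some $c_1>0$ and all large $\Lambda$, the inequality $\|f\|_a^2\le(1-\tau)\Lambda\,m(f,f)$ holds on a subspace of $V_\Xi^\perp$ of dimension $3J$, where $J:=\lceil c_1\Lambda^{d/2}\rceil$. At least $2J$ dimensions are orthogonal to the added vectors, and Lemma~\ref{lem:low} applies. The assumption on $\lambda_j$ gives $\sum_{j\in\mathcal I}\lambda_j^{-1}\le(\Lambda/c_0)^{d/2}/(c_0J^{2/d})$. The error is therefore at least $\varepsilon_0:=\tau c_0^{1+d/2}c_1^{1+2/d}$.
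\end{proof}

Combining the upper and lower bounds gives the main result.

\begin{theorem}\label{th:main}
For a fixed exterior, let $N_*(\Lambda,\varepsilon)$ be the least cardinality of a set $\Xi\subset\R$ such that $\err(V_\Xi)\le\varepsilon$ in every version. Let $\Lambda\to\infty$ and $\varepsilon\to0$ so that $\log(1/\varepsilon)=o(\sqrt\Lambda)$.
\begin{enumerate}
\item[(i)] For exteriors of class \textup{(C)} or \textup{(D)}, $N_*/(r\sqrt\Lambda)\to1/\pi$.
\item[(ii)] For any enclosed exterior of inradius $r$, the lower and upper limits of $N_*/(r\sqrt\Lambda)$ lie in $[1/\pi,1/2]$.
\item[(iii)] Under the assumptions of Theorem~\ref{th:general}, the lower and upper limits of $N_*/\sqrt\Lambda$ are positive and finite.
\end{enumerate}
\end{theorem}
\begin{proof}
All lower bounds follow from Theorem~\ref{th:lower} for the Robin version, since eventually $\varepsilon<\varepsilon_0$ for each fixed $\alpha$. For (i), fix $\theta$ and $\gamma$ close to $1$. As $T_k(2\gamma-1)$ grows exponentially in $k$, Theorem~\ref{th:nyquist} applies with $k=O(\log(1/\varepsilon))=o(\sqrt\Lambda)$ and with $R$ arbitrarily close to $r/\theta$. For (ii), use Theorem~\ref{th:enclosed} with $n=\lceil(1+\alpha)r\sqrt\Lambda/2\rceil$ and small $\alpha$. For (iii), use Theorem~\ref{th:general} with $n=\lceil2C\sqrt\Lambda\rceil$.
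\end{proof}

\section{Finite element discretisation}\label{sec:fem}

Let $\X^h\subset\X$ be finite-dimensional spaces such that $\operatorname{dist}_{H^1}(v,\X^h)\to0$ as $h\to0$ for each $v\in\X$. Discrete versions and chains are defined by replacing $\X$ and $\X_0$ with $\X^h$ and $\X^h\cap\X_0$. This covers the problems \eqref{eq:block} with a fixed exterior mesh and an arbitrary conforming interior. Proposition~\ref{prop:comp} holds for them with the same proof. Unique continuation can fail on a given mesh~\cite{CMS}, but our estimates survive under refinement.

\begin{theorem}\label{th:fem}
Fix the exterior, $\Lambda$, and $\Xi$ as in Theorem~\ref{th:general}, \ref{th:enclosed}, or~\ref{th:nyquist}. There is $h_0>0$ such that the corresponding estimate, with its right hand side doubled, holds for all $h<h_0$ and every discrete version.
\end{theorem}
\begin{proof}
Each estimate was either trivial or obtained from \eqref{eq:comp} with a polynomial $p$ of degree less than $n$ and without real zeros. It suffices to prove \eqref{eq:comp} for discrete chains and small $h$, with $\sqrt2\,\delta$ in place of $\delta$. If this fails, there are discrete chains $g^h$, with $h\to0$, such that
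\[
\|p(L_h)g^h\|_a>\sqrt2\,\delta\,\|q(L_h)g^h\|_a,\qquad\sum_k\|g_k^h\|_a^2=1.
\]
Along a subsequence, $g^h_k\to g_k$ weakly in $H^1_0(\Omega_2)$ and strongly in $L^2(\Omega_2)$. By the approximation property, $g$ is a chain. For $k<n$,
\[
\|g_k^h\|_a^2=m_2(g_{k+1}^h,g_k^h)\to m_2(g_{k+1},g_k)=\|g_k\|_a^2,
\]
so these components converge strongly. It follows that $\|p(L)g\|_a\ge\sqrt2\,\delta\|q(L)g\|_a$. Together with \eqref{eq:comp} this gives $p(L)g=0$, and hence $g=0$ because $p$ has no real zeros. Now $g^h_k\to0$ strongly for $k<n$, and $q(L_h)g^h\to0$. Thus also $g_n^h\to0$, which contradicts the normalisation.
\end{proof}

\section{Conclusions}

For the Laplacian on the exteriors considered here, the exterior eigenvalue problem in CPI can be replaced by shifted linear systems at $O(\sqrt\Lambda+\log(1/\varepsilon))$ points, with an error bound valid for the whole family. For enclosed convex domains and for ducts, the optimal number of points is asymptotically $r\sqrt\Lambda/\pi$ in the regime of Theorem~\ref{th:main}. It is attained by equispaced frequencies together with $O(\log(1/\varepsilon))$ Chebyshev points.

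The results count interpolation points and use the full interface space at each of them. They do not address run time or the conditioning of the sample vectors, and Theorem~\ref{th:fem} gives no explicit mesh condition. Neumann walls, which appear in the acoustic example of~\cite{CPI}, have not been treated. The exact constant for other exteriors remains open.

\end{document}
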